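# Neural Networks Provably Learn Group Composition under the Exact Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Wang, Zhang, Chen and Yang (2026) studied a two-layer quadratic network trained on the multiplication table of a finite group $G$. Their main theorem states that, under a linearization of the cross-entropy, each neuron converges to a rank-one aligned state in one irreducible representation. We remove the linearization. At infinite width and at every output scale, the exact gradient flow takes almost every neuron to such a state. Rank must be counted over $\mathbb R$, $\mathbb C$ or $\mathbb H$ according to the representation, since the claim for complex rank fails for the quaternion group. We determine the exponential rate and the form of the limiting distribution. This proves perfect accuracy for every finite group, which was previously an assumption in the non-Abelian case. Wide finite networks approach this limit and stay close to it forever. At large finite width and small scale we prove a dichotomy for $|G|>2$. With high probability, all neurons reach aligned states exactly if $G$ has no subgroup of index two, and some neuron fails to do so otherwise.

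## 1 Introduction

A theory of feature learning should explain which features training produces and why they solve the task. Group composition is a good test of such a theory, because representation theory supplies the candidate features.

He et al. (2026b) analyzed this task for arbitrary finite groups. Their main theorem says that each neuron almost surely selects one irreducible representation (irrep), on which its Fourier coefficients become rank one and aligned across layers. The theorem concerns the first-order expansion of the cross-entropy at zero logits, under which neurons do not interact. Their comparison with the true loss covers finite time intervals, so it does not transfer a statement about $t\to\infty$. For non-Abelian groups they give no rate, leave the limiting distribution open, and assume that the learned predictor is accurate. We therefore ask:

> *Does the spectral structure survive under the exact loss, for all time? Does it solve the task on every finite group?*

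**Main Contributions.** We keep the architecture, initialization and algorithm of He et al. (2026b). Let $M$ be the width and $a$ the output scale.

**Informal Theorem** (Theorems 4.1–4.3). *Train on the exact cross-entropy, for any finite group $G$.*

1. **(Infinite Width, Every Scale).** *Almost every neuron converges exponentially to a rank-one aligned state in one irrep. Every nontrivial irrep has positive probability, the state within it is Haar distributed, and the limiting predictor has perfect accuracy.*
2. **(Finite Width, Every Scale).** *With probability $1-e^{-\Omega(M)}$, the predictor approaches this limit to any prescribed precision and never leaves. Every neuron that affects the final prediction ends near an aligned state.*
3. **(Finite Width, Small Scale).** *If $G$ has no subgroup of index two, then with high probability every neuron converges to an aligned state exactly, and the logits converge to a combination of characters. If $G$ has such a subgroup and $|G|>2$, then with high probability some neuron does not converge to an aligned state.*

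The linearized flow is the case $a=0$ of the first statement. That case recovers the earlier theorem, corrects it for quaternionic irreps, and adds the rate and the limiting law.

**Representation Selection.** At $a=0$ we also identify the winning irrep from the initialization. For affine groups, the largest irrep wins with exponentially small probability, so perfect accuracy requires width $\exp(\Omega(\sqrt{|G|}))$ (Proposition 4.4).

### 1.1 Related Work

**Modular Arithmetic and Group Operations.** Nanda et al. (2023) and Chughtai et al. (2023) found spectral circuits empirically. Morwani et al. (2024) derived single-irrep neurons from margin maximization, and Tian (2025) derived them from the local maxima of a one-neuron energy. Kunin et al. (2025) and Marchetti et al. (2026) study a model of training from vanishing initialization. He et al. (2026a) analyze modular addition. Memana (2026) shows that Fourier alignment can fail for one ReLU neuron under the exact loss.

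The closest work is He et al. (2026b), from which we take the Fourier energy and the use of saddle avoidance. Blow-up times of scalar Fourier modes are used as selection clocks by Wang et al. (2026) and Yarotsky et al. (2026). We extend that idea to matrix blocks whose clocks run at time-dependent speeds.

**Training Dynamics of Neural Networks.** The finite-time coupling with the mean-field limit is standard (Mei et al., 2018). Hajjar and Chizat (2023) and Maass and Fontbona (2024) show that this limit inherits the symmetries of the data. Glasgow and Bruna (2026) obtain uniform-in-time width bounds from a decay rate of the mean-field loss. We use monotonicity of the loss after a fixed time, a device that also appears in arXiv:2612.44103. Our local convergence proof uses a gradient inequality in the spirit of Chizat (2022). The role of connectedness in Theorem 4.3 parallels its role in the averaging sets of Seymour and Zaslavsky (1984).

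### 1.2 Summary of Notation

Put $n=|G|\ge2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $A^*$ for the conjugate transpose, and $\operatorname{avg}$ for $M^{-1}\sum_{m=1}^M$. Positive constants $c,C$ may change from line to line.

## 2 Learning Group Composition with a Neural Network

**Network Architecture.** A neuron is a triple $x=(\theta^1,\theta^2,\xi)$ of unit vectors in $\mathbb R^G$, that is, a point of $\mathcal M=(\mathbb S^{n-1})^3$. The logit of label $j$ on input $(g,h)$ is $a\operatorname{avg}\xi_m(j)(\theta^1_m(g)+\theta^2_m(h))^2$.

Let $V$ be the space of real arrays on $G^3$ that sum to zero over the last index. Let $\bar\xi$ be the mean of $\xi$, and set
$$\phi(x)(g,h,j)=(\xi(j)-\bar\xi)\,(\theta^1(g)+\theta^2(h))^2,\qquad F=\operatorname{avg}\phi(x_m)\in V.$$
The centered logits are $aF$. We say that $F$ has *perfect accuracy* if $F(g,h,gh)>F(g,h,j)$ whenever $j\ne gh$. A neuron is *silent* if $\xi$ is constant, in which case $\phi(x)=0$.

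**Loss Function.** The cross-entropy on the full table and its residual are
$$\mathcal L(f)=\sum_{g,h}\Big(-f(g,h,gh)+\log\sum_je^{f(g,h,j)}\Big),\qquad r(f)=-\nabla\mathcal L(f)\in V.$$
For $r\in V$, define the energy $\Omega_r(x)=\langle r,\phi(x)\rangle$. Let $b_r$ be its Riemannian gradient on $\mathcal M$.

**Training Algorithm.** The neurons start independent and uniform on $\mathcal M$. Stage I fixes $a$ and runs projected gradient flow on $\mathcal L(aF)$. After multiplying time by $a/M$, the flow is
$$\dot x_m=b_{r(aF)}(x_m).\tag{2.1}$$
Setting $a=0$ in (2.1) gives the linearized flow of He et al. (2026b). The infinite-width flow is
$$\dot{\bar x}=b_{r(a\bar F)}(\bar x),\qquad \bar F(t)=\mathbb E\,\phi(\bar x(t)),\qquad \bar x(0)\sim{\rm Unif}(\mathcal M).\tag{2.2}$$
Its coefficients are smooth and $\mathcal M$ is compact, so Picard iteration gives a unique global solution. Stage II freezes the neurons and trains the common scale $a$.

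## 3 Warmup: Two Obstructions

**The Quaternion Group.** The two-dimensional complex irrep of $Q_8$ takes values in matrices of the form $\begin{pmatrix}\alpha&\beta\\-\bar\beta&\bar\alpha\end{pmatrix}$. Real linear combinations keep this form, and the determinant is $|\alpha|^2+|\beta|^2$. Hence the Fourier coefficient of a real weight vector has rank zero or two.

Theorem 4.1 shows that this irrep is selected with positive probability. The rank-one assertion of He et al. (2026b) therefore fails for $Q_8$. Their proof leaves rank-two equilibria along complex directions, which here do not come from real weights. Counting rank over the quaternions repairs the statement.

**A Sign Character.** A subgroup of index two gives a nontrivial character $\chi:G\to\{\pm1\}$. Its aligned neurons are $x=n^{-1/2}(\epsilon_1\chi,\epsilon_2\chi,\epsilon\chi)$, with signs satisfying $\epsilon=\epsilon_1\epsilon_2$. For them,
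$$\phi(x)(g,h,j)=2n^{-3/2}\big(\chi(j^{-1}gh)+\epsilon\chi(j)\big).\tag{3.1}$$
The second term is an unwanted bias. For all other irreps, the unwanted terms depend on continuous parameters that training can tune. Here the bias cancels only if the two values of $\epsilon$ occur equally often. This is the source of the dichotomy in Theorem 4.3.

## 4 Main Results for General Group Learning

### 4.1 Background: Real Harmonic Analysis

Let $\mathcal I$ index the nontrivial complex irreps up to equivalence and conjugation. Each $\rho\in\mathcal I$ can be realized by unitary $\ell_\rho\times\ell_\rho$ matrices over $\mathbb K_\rho\in\{\mathbb R,\mathbb C,\mathbb H\}$, according to its type (Serre, 1977, §13.2). Put
$$D_\rho=\ell_\rho\dim_{\mathbb R}\mathbb K_\rho,\qquad \kappa_\rho=\sqrt{D_\rho/n},\qquad \psi_\rho(g)=\ell_\rho^{-1}\operatorname{Re}\operatorname{tr}\rho(g).$$
The transform $\nu[\rho]=\sum_g\nu(g)\rho(g)$, with the trivial block included, identifies $\mathbb R^G$ with $\bigoplus_\rho{\rm Mat}_{\ell_\rho}(\mathbb K_\rho)$. It turns convolution into multiplication, and
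$$\langle\nu,\nu'\rangle=\sum_\rho\kappa_\rho^2\operatorname{Re}\operatorname{tr}(\nu[\rho]^*\nu'[\rho]).$$

Write $x[\rho]=(\theta^1[\rho],\theta^2[\rho],\xi[\rho])$. On triples $Y=(A_1,A_2,A_3)$ of matrices, define
$$\omega(Y)=\operatorname{Re}\operatorname{tr}(A_3^*A_1A_2),\qquad Q(Y)=\nabla\omega(Y)=(A_3A_2^*,\;A_1^*A_3,\;A_1A_2).$$
A *unit triple* is $P=(u_1u_2^*,u_2u_3^*,u_1u_3^*)$, where $u_1,u_2,u_3\in\mathbb K_\rho^{\ell_\rho}$ are unit vectors. It satisfies $Q(P)=P$.

**Aligned States.** Let $\mathcal T_\rho\subset\mathcal M$ consist of the neurons whose $\rho$-block is $P/\kappa_\rho$ for a unit triple $P$, and whose other blocks vanish. Explicitly,
$$\theta^1(g)=\kappa_\rho\operatorname{Re}(u_1^*\rho(g)u_2),\quad \theta^2(g)=\kappa_\rho\operatorname{Re}(u_2^*\rho(g)u_3),\quad \xi(g)=\kappa_\rho\operatorname{Re}(u_1^*\rho(g)u_3).$$
Put $\mathcal T=\bigcup_{\rho\in\mathcal I}\mathcal T_\rho$. Membership in $\mathcal T$ is the single-representation and rank-one alignment property of He et al. (2026b), with rank taken over $\mathbb K_\rho$.

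Let ${\rm Haar}_\rho$ be the law on $\mathcal T_\rho$ given by independent uniform $u_1,u_2,u_3$. Define
$$\Psi_\rho(g,h,j)=\frac{2}{n^2\kappa_\rho}\,\psi_\rho(j^{-1}gh).$$
Any combination of all the $\Psi_\rho$ with positive coefficients has perfect accuracy. Indeed, $\psi_\rho(g)\le1$, with equality only if $\rho(g)=I$, and only the identity acts trivially in every irrep.

### 4.2 Stage I: Representation Learning under the Exact Loss

**Theorem 4.1 (Infinite Width).** *For every $G$ and every $a\ge0$, the flow (2.2) has the following properties.*

*(i) (Alignment). Almost surely, $\bar x(t)$ converges to a point $x_\infty\in\mathcal T$.*

*(ii) (Limiting Law). The law of $x_\infty$ is $\sum_{\rho\in\mathcal I}\pi_\rho{\rm Haar}_\rho$, where every $\pi_\rho=\pi_\rho(a)$ is positive. The predictor converges to $F_\infty=\sum_\rho\pi_\rho\Psi_\rho$, which has perfect accuracy.*

*(iii) (Exact Rate). Let $\mathsf p$ be the softmax of $g\mapsto aF_\infty(g,{\rm Id},{\rm Id})$. Almost surely on the event $x_\infty\in\mathcal T_\rho$,*
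$$\lim_{t\to\infty}\frac{\log|\bar x(t)-x_\infty|}{t}=-\frac{2}{\kappa_\rho}\sum_g\mathsf p(g)\big(1-\psi_\rho(g)\big)<0.$$

*(iv) (Selection). If $a=0$, the selected irrep is almost surely the one for which the solution of $Y'=Q(Y)$, $Y(0)=\bar x(0)[\rho]$, blows up first.*

**Theorem 4.2 (Finite Width, Every Scale).** *Fix $G$, $a>0$ and $\varepsilon>0$. There are $T,c,C>0$, independent of $M$, such that with probability at least $1-Ce^{-cM}$ the flow (2.1) satisfies the following.*

*(i) For all $t\ge T$, we have $|F(t)-F_\infty|\le\varepsilon$, and $F(t)$ has perfect accuracy.*

*(ii) At least $(1-\varepsilon)M$ neurons each stay within $\varepsilon$ of a single $\mathcal T_\rho$ for all $t\ge T$.*

*(iii) The flow converges. In the limit, every neuron is silent or within $\varepsilon$ of $\mathcal T$.*

In the next theorem, "for all small $a$" means for all $0<a\le a_1$, where $a_1>0$ may depend on the initialization. Let $\rho_m$ be the irrep that neuron $m$ selects from that initialization when $a=0$.

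**Theorem 4.3 (Finite Width, Small Scale).** *There are $a_0,c,C>0$, depending only on $G$, such that the flow (2.1) satisfies the following for every $M$.*

*(i) (Approximate Alignment). If $0<a\le a_0$, then almost surely every neuron converges to a point that is silent or within $Ca$ of $\mathcal T$.*

*(ii) (Exact Alignment). Suppose $G$ has no subgroup of index two. With probability at least $1-Ce^{-cM}$, for all small $a$, every neuron $m$ converges to a point of $\mathcal T_{\rho_m}$ at rate $O(e^{-cat})$. Moreover,*
$$\lim_{t\to\infty}F(t)=\operatorname{avg}\Psi_{\rho_m},$$
*and this limit has perfect accuracy.*

*(iii) (Obstruction). Suppose $G$ has a subgroup of index two and $n>2$. With probability at least $1-CM^{-1/2}$, for all small $a$, some neuron converges to a point outside $\mathcal T$.*

- **Discussion of (ii).** This case includes all groups of odd order and all non-Abelian simple groups. Under the linearized loss, the final logits carry the sampling error of $M$ independent neurons. Under the exact loss, the neurons move along $\mathcal T$ until the error within the irreps cancels completely.
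- **Discussion of (iii).** This case includes the symmetric and dihedral groups of order greater than two. For them, exact alignment of all neurons holds under the linearized loss but typically fails under the true one.

### 4.3 Proof Sketch

**Step 1: Exact Reduction (Appendix A).** By symmetry, the infinite-width logits are a class function of $j^{-1}gh$. The softmax then only multiplies the energy of each irrep by a positive, time-dependent weight.

**Step 2: A Race between Blocks (Appendix B).** After rescaling, every block solves $Y'=Q(Y)$ on its own clock. Saddle avoidance does not apply directly to the time-dependent system. We exclude ties by finding a measure that the clocks preserve for every choice of weights.

**Step 3: Stability for All Time (§C.1).** Aligned states are local maxima of the limiting energy. Together with convexity of the loss, this prevents the finite-width predictor from drifting away.

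**Step 4: Exact Cancellation (§C.2).** If every $\mathcal T_\rho$ is connected, motion along $\mathcal T$ can correct any small sampling error. This gives a gradient inequality and exponential convergence.

### 4.4 Further Discussion on Representation Selection

He et al. (2026b, §4.4) observe in experiments that larger irreps are learned more often. They attribute this to the larger initial mass of those irreps. The trend can reverse completely.

For a prime power $q\ge4$, the affine group $\mathbb F_q\rtimes\mathbb F_q^\times$ has $q-1$ linear characters and one real irrep $\rho_*$ of dimension $q-1$. In expectation, $\rho_*$ holds a fraction $1-1/q$ of the initial squared norm.

**Proposition 4.4.** *For this group and $a=0$, we have $\pi_{\rho_*}\le Ce^{-cq}$ with absolute constants. The limit of the width-$M$ linearized flow has perfect accuracy with probability at most $CMe^{-cq}$.*

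For even $q$ the group has no subgroup of index two. Thus the width needed in Theorem 4.3(ii) cannot be polynomial in $|G|$.

### 4.5 Stage II: Growth of the Scale

The Stage II theorem of He et al. (2026b, §4.5) assumes perfect accuracy. Theorem 4.1 proves that assumption for every finite group, and Theorem 4.2 gives an end-to-end guarantee for the exact loss.

**Corollary 4.5.** *On the event of Theorem 4.2, freeze the neurons at any time after $T$. Let $\gamma>0$ be the minimum of $F(g,h,gh)-F(g,h,j)$ over $j\ne gh$. After running $\dot a=-\partial_a\mathcal L(aF)$ for time $t$, the loss is at most $n^2/(\gamma^2t)$.*

## 5 Conclusion

Spectral alignment holds under the exact cross-entropy and yields a correct classifier for every finite group. At finite width and small scale, subgroups of index two decide whether the alignment is exact.

Several questions remain. The dichotomy is proved only below a scale that depends on the initialization, and hence on the width. At a fixed scale, we have not excluded a vanishing fraction of silent neurons. We also have no closed formula for the probabilities $\pi_\rho$.

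## A Spectral Reduction of the Exact Flow

### A.1 Preparation

We use two known facts about the gradient ascent flow of a real-analytic function on a compact real-analytic Riemannian manifold.

- **(F1)** Every trajectory converges to a critical point (Łojasiewicz; see Absil et al., 2005, Theorem 2.2).
- **(F2)** The initial points whose trajectories converge to a critical point with a positive Hessian eigenvalue form a null set (Lee et al., 2019; in this form, He et al., 2026b, §4.3).

Every entry of $\phi(x)$ is at most $4$ in absolute value. Let $F,F'\in V$ obey the same bound. On the segment between $aF$ and $aF'$, all softmax probabilities are at least $c_a=e^{-8a}/n$. The Hessian of $\mathcal L$ is a sum of softmax covariance matrices, so on $V$ it lies between $c_aI$ and $I$. For $a>0$, $\Delta=F-F'$ and $\zeta=r(aF)-r(aF')$, this gives
$$\begin{gathered}|\zeta|\le a|\Delta|,\qquad -\langle\zeta,\Delta\rangle\ge c_aa|\Delta|^2,\\ \tfrac12c_aa|\Delta|^2\le a^{-1}\big(\mathcal L(aF)-\mathcal L(aF')\big)+\langle r(aF'),\Delta\rangle\le\tfrac12a|\Delta|^2.\end{gathered}\tag{A.1}$$
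The flow (2.1) is gradient ascent of $-(M/a)\mathcal L(aF)$ on $\mathcal M^M$. Hence
$$\frac{d}{dt}\,a^{-1}\mathcal L(aF)=-\operatorname{avg}|\dot x_m|^2.\tag{A.2}$$

### A.2 Class Functions

Let $V_0\subset V$ consist of the arrays $k(j^{-1}gh)$, where $k$ is a class function with $k(g^{-1})=k(g)$ and $\sum_gk(g)=0$. The *weights* of such an array are $w_\rho=2\sum_gk(g)\psi_\rho(g)$ for $\rho\in\mathcal I$.

**Lemma A.1.**

*(a) If $r\in V_0$, then $\Omega_r(x)=\sum_{\rho\in\mathcal I}\kappa_\rho^2w_\rho\,\omega(x[\rho])$. Its Euclidean gradient has blocks $w_\rho Q(x[\rho])$ and trivial block zero.*

*(b) If $F\in V_0$ has entries bounded by $4$, then $r(aF)\in V_0$, with all weights in $[2e^{-8a},4]$.*

*(c) The solution of (2.2) has $\bar F(t)\in V_0$ for all $t$.*

*(d) $\int\phi\,d{\rm Haar}_\rho=\Psi_\rho$.*

*Proof.* (a) The sum of $k(j^{-1}gh)$ over any one variable vanishes. Only the cross term of the square remains, so $\Omega_r(x)=2\langle\theta^1*\theta^2,\xi*k\rangle$. The matrix $k[\rho]$ is central and Hermitian, so it equals the real scalar $w_\rho/2$. Plancherel's formula gives the claim.

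(b) Write $F=k(j^{-1}gh)$ and let $\mathsf p$ be the softmax of $ak$. The residual corresponds to the function $\mathbf 1_{\rm Id}-\mathsf p$. Its weights are
$$w_\rho=2\sum_g\mathsf p(g)(1-\psi_\rho(g)).\tag{A.3}$$
The bounds follow from $\mathsf p\ge c_a$, $|\psi_\rho|\le1$ and $\sum_g\psi_\rho(g)=0$.

(c) Consider the maps sending $(g,h,j)$ to
$$(\alpha_1g\alpha_2^{-1},\alpha_2h\alpha_3^{-1},\alpha_1j\alpha_3^{-1})\quad\text{or}\quad(h^{-1},g^{-1},j^{-1}),\qquad \alpha_i\in G.$$
They act orthogonally on $V$ and preserve $\mathcal L$. Each is induced through $\phi$ by an isometry of $\mathcal M$. The first translates the three weight vectors. The second inverts their arguments and exchanges $\theta^1$ with $\theta^2$.

These isometries preserve the initial law. By uniqueness in (2.2), $\bar F(t)$ is therefore invariant. Taking $(\alpha_1,\alpha_2,\alpha_3)=(j^{-1},h^{-1},{\rm Id})$ shows that an invariant array has the form $k(j^{-1}gh)$. Equal $\alpha_i$ show that $k$ is a class function, and the second map gives $k(g^{-1})=k(g)$.

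(d) On $\mathcal T_\rho$, these isometries replace $u_i$ by $\rho(\alpha_i)^*u_i$ or exchange $u_1$ with $u_3$. They preserve ${\rm Haar}_\rho$, so the integral lies in $V_0$. By (a), its inner product with any $r\in V_0$ is $w_\rho/\kappa_\rho$. The same holds for $\Psi_\rho\in V_0$. ∎

For $r\in V_0$ the energy is trilinear. Hence $b_r(x)=\nabla\Omega_r(x)-\Omega_r(x)x$, and the Riemannian Hessian is the restriction of $\nabla^2\Omega_r(x)-\Omega_r(x)I$ to $T_x\mathcal M$.

### A.3 Geometry of the Aligned States

**Lemma A.2.** *If $Q(Y)=\lambda Y$ with $\lambda>0$, then $Y=\lambda\sum_iP_i$ for a possibly empty family of mutually orthogonal unit triples, and $DQ(Y)P_i=2\lambda P_i$. For every $Y\ne0$, the symmetric operator $DQ(Y)$ is nonzero and traceless.*

*Proof.* Rescale so that $\lambda=1$. The equations give $A_1=A_1A_2A_2^*$ and $A_2=A_1^*A_1A_2$. Hence $A_1^*A_1$ and $A_2A_2^*$ both equal $A_1^*A_1A_2A_2^*$, so they are the same orthogonal projection. Write it as $U_2U_2^*$, where $U_2$ has orthonormal columns.

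The matrices $U_1=A_1U_2$ and $U_3=A_2^*U_2$ also have orthonormal columns, and $Y=(U_1U_2^*,U_2U_3^*,U_1U_3^*)$. Their $i$-th columns define $P_i$. Differentiating $Q(\sum c_iP_i)=\sum c_i^2P_i$ gives the eigenvalue.

The trace vanishes by trilinearity. Finally, $DQ(Y)$ sends $(I,0,0)$ to $(0,A_3,A_2)$ and $(0,I,0)$ to $(A_3,0,A_1)$. ∎

Fix an upper bound $\bar a$ on the scale. Call $r\in V_0$ *admissible* if all its weights lie in $[2e^{-8\bar a},4]$.

**Lemma A.3.** *There are $\eta,\lambda,C>0$, depending only on $G$ and $\bar a$, with the following properties. The closed $\eta$-neighborhoods of the components of $\mathcal T$ are disjoint. Each $x\in\mathcal M$ with $d={\rm dist}(x,\mathcal T)\le\eta$ has a unique nearest point $p$, say in $\mathcal T_\rho$. For admissible $r$ and $v\in T_p\mathcal T$,*
$$\lambda d^2\le\Omega_r(p)-\Omega_r(x)\le Cd^2,\qquad \Omega_r(p)=w_\rho/\kappa_\rho,\tag{A.4}$$
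$$\langle b_r(x),x-p\rangle\le-(w_\rho/\kappa_\rho-Cd)d^2\le-\lambda d^2,\tag{A.5}$$
$$|b_r(x)|\le Cd,\qquad |\langle b_r(x),v\rangle|\le Cd^2|v|.\tag{A.6}$$
*If $\dot x=b_{r(t)+\zeta(t)}(x)$ with $r(t)$ admissible, then, while $d\le\eta$,*
$$d(t)\le e^{-\lambda(t-t_0)}d(t_0)+C\sup_{[t_0,t]}|\zeta|.\tag{A.7}$$

*Proof.* The set $\mathcal T_\rho$ is an orbit of the compact group that rotates $u_1,u_2,u_3$ separately. It is therefore a compact submanifold. Put $\beta=\dim_{\mathbb R}\mathbb K_\rho$ and $\ell=\ell_\rho$. A unit triple determines the $u_i$ up to a common unit scalar on the right, so
$$\dim\mathcal T_\rho=3(\beta\ell-1)-(\beta-1).$$

Since $Q(P)=P$, every $p\in\mathcal T_\rho$ is critical. Its Hessian is $H=(w_\rho/\kappa_\rho)(L-I)$, where $L=DQ(P)$ on the $\rho$-block and $L=0$ elsewhere. By unitary invariance, take every $u_i$ to be the first basis vector. Then $L$ acts on a tangent triple $(\Xi_1,\Xi_2,\Xi_3)$ as follows.

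- For $i>1$, it exchanges $(\Xi_1)_{i1}$ with $(\Xi_3)_{i1}$, $(\Xi_2)_{1i}$ with $(\Xi_3)_{1i}$, and $(\Xi_1)_{1i}$ with $\overline{(\Xi_2)_{i1}}$.
- The $(1,1)$ entries $(z_1,z_2,z_3)$ are purely imaginary by tangency. They map to $(z_3-z_2,z_3-z_1,z_1+z_2)$. This map has eigenvalue $1$ on $\{z_3=z_1+z_2\}$ and $-2$ on its orthogonal complement.
- It annihilates all other entries.

Thus the eigenvalue $1$ has multiplicity $3\beta(\ell-1)+2(\beta-1)=\dim\mathcal T_\rho$, and all other eigenvalues are nonpositive. Hence $\ker H=T_p\mathcal T$, and $H\preceq-(w_\rho/\kappa_\rho)I$ on the orthogonal complement of $T_p\mathcal T$ in $T_p\mathcal M$.

We have $x-p=z+O(d^2)$ for a vector $z$ in that complement. Taylor's formula gives
$$b_r(x)=Hz+O(d^2),\qquad \Omega_r(x)-\Omega_r(p)=\tfrac12\langle Hz,z\rangle+O(d^3),$$
uniformly over admissible weights. This proves (A.4)–(A.6). Finally, $\frac12(d^2)'=\langle\dot x,x-p\rangle\le-\lambda d^2+C|\zeta|d$ gives (A.7). ∎

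### A.4 Stable Equilibria at Finite Width

**Lemma A.4.** *Let $r_*$ be admissible. There is $\varepsilon_0>0$ with the following property. Suppose $r\in V$, $|r-r_*|\le\varepsilon_0$, $b_r(x)=0$, and*
$${\rm Hess}\,\Omega_r(x)[v,v]\le\varepsilon_0|D\phi(x)v|^2\quad\text{for all }v\in T_x\mathcal M.\tag{A.8}$$
*Then $x$ is silent or ${\rm dist}(x,\mathcal T)\le C|r-r_*|$.*

*Proof.* If $d\le\eta$, then (A.5) gives $0\le-\lambda d^2+C|r-r_*|d$, which suffices. So if the lemma fails, there are non-silent points $x_i$ at distance greater than $\eta$ from $\mathcal T$ that satisfy the hypotheses with $\varepsilon_0\to0$.

Pass to a limit $x\notin\mathcal T$. It is a critical point of $\Omega_{r_*}$ with nonpositive Hessian. Put $\Omega=\Omega_{r_*}(x)$.

**Case 1: $\Omega<0$.** A nonzero tangent vector $v$ that moves only $\xi$ has Hessian value $-\Omega|v|^2>0$, a contradiction.

**Case 2: $\Omega>0$.** The trivial block vanishes, and $w_\rho Q(x[\rho])=\Omega x[\rho]$. Lemma A.2 splits $x$ into positive multiples of unit triples. Each is an eigenvector of $\nabla^2\Omega_{r_*}(x)$ with eigenvalue $2\Omega$.

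On their span, the three tangency conditions coincide. If there are at least two summands, some nonzero combination $v$ is tangent, with Hessian value $\Omega|v|^2>0$. If there is only one, then $x\in\mathcal T$. Both are contradictions.

**Case 3: $\Omega=0$.** The Euclidean gradient vanishes. By trilinearity, the Euclidean Hessian is traceless and annihilates the three normal vectors. It is nonpositive on the tangent space, so it vanishes. By Lemma A.2, the vectors $\theta^1,\theta^2,\xi$ are constant.

Let $z_i=\xi_i-\bar\xi_i\ne0$, and pass to a subsequence with $z_i/|z_i|\to z$. For $v=(v^1,v^2,0)$, the left side of (A.8) is linear in $z_i$, and the right side is $O(|z_i|^2|v|^2)$. Dividing by $|z_i|$ and taking the limit gives
$$2\Omega_{r_*}(v^1,v^2,z)\le0\quad\text{for all }v^1,v^2\perp\mathbf 1.$$
Choose $\rho\in\mathcal I$ with $z[\rho]\ne0$. Take $v^1[\rho]=z[\rho]$, $v^2[\rho]=I$, and all other blocks zero. The left side is then positive, a contradiction. ∎

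For $a>0$, facts (F1) and (F2) show that (2.1) almost surely converges to a critical point of $-(M/a)\mathcal L(aF)$ with nonpositive Hessian. Moving only neuron $m$ in direction $v$ gives the Hessian value
$${\rm Hess}\,\Omega_r(x_m)[v,v]-\tfrac aM\nabla^2\mathcal L(aF)[D\phi(x_m)v,D\phi(x_m)v],\qquad r=r(aF).$$
Since $\nabla^2\mathcal L\preceq I$, Lemma A.4 almost surely applies to every neuron of the limit whenever
$$a/M\le\varepsilon_0\qquad\text{and}\qquad|r(aF(\infty))-r_*|\le\varepsilon_0.\tag{A.9}$$

## B Proof of Theorem 4.1

### B.1 Step 1: Blow-up of One Block

**Lemma B.1.** *For Lebesgue-almost every $Y_0\in{\rm Mat}_\ell(\mathbb K)^3$, the solution of $Y'=Q(Y)$ blows up at a finite time $\tau$. Moreover, $(\tau-s)Y(s)$ converges to a unit triple as $s\uparrow\tau$.*

*Proof.* Let $y(t)$ be the gradient ascent flow of $\omega$ on the unit sphere of ${\rm Mat}_\ell(\mathbb K)^3$, started at $Y_0/|Y_0|$. By (F1) and (F2), for almost every $Y_0$ it converges to a point $y$ with
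$$Q(y)=\lambda y,\qquad\lambda=3\omega(y),\qquad DQ(y)-\lambda I\preceq0\ \text{ on }y^\perp.$$

Let $N$ be the real dimension of the ambient space. The operator $DQ(y)$ is traceless and $DQ(y)y=2\lambda y$. So the trace of $DQ(y)-\lambda I$ on $y^\perp$ is $-(N+1)\lambda$, and $\lambda\ge0$. Equality would force $DQ(y)=0$, contrary to Lemma A.2.

Hence $y=\lambda\sum_iP_i$ with $\lambda>0$. If there were two summands, $P_1-P_2\in y^\perp$ would be an eigenvector of $DQ(y)-\lambda I$ with eigenvalue $\lambda>0$. Thus $y=\lambda P$ for a unit triple $P$.

Set $\varrho(t)=|Y_0|\exp\int_0^t3\omega(y(t'))\,dt'$ and $s(t)=\int_0^t\varrho^{-1}$. Differentiation shows that $Y(s(t))=\varrho(t)y(t)$. Since $\varrho'/\varrho\to\lambda>0$, the time $\tau=s(\infty)$ is finite and $(\tau-s(t))\varrho(t)\to1/\lambda$. ∎

### B.2 Step 2: The Race Has One Winner

**Lemma B.2.** *Let $r(t)\in V_0$ be continuous, with weights in $[w_-,w_+]\subset(0,\infty)$. For almost every $x(0)\in\mathcal M$, the solution of $\dot x=b_{r(t)}(x)$ converges to a point of $\mathcal T$.*

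*Proof.* **Lifting.** Let $\mathcal C=(0,\infty)\cdot\mathcal M$. For $X\in\mathcal C$, let $R(X)$ be the common norm of its three components. If $\dot R=\Omega_{r(t)}(x)R$, then $X=Rx$ satisfies
$$\dot X[\rho]=\frac{w_\rho(t)}{R(X)}\,Q(X[\rho]),\tag{B.1}$$
and its trivial block is constant.

For $s\in\mathbb R^{\mathcal I}$, let $\Phi_s$ run each block $\rho$ under $Y'=Q(Y)$ for time $s_\rho$. Along that equation, each $|A_i|^2$ has derivative $2\omega(Y)$. So $\Phi_s$ is a local diffeomorphism of $\mathcal C$.

Call $X$ *good* if all its nontrivial blocks satisfy the conclusion of Lemma B.1. The projection of a uniform unit vector to $\mathbf 1^\perp$ has a density, so almost every $X$ is good. Goodness is unchanged by scaling and by $\Phi_s$.

Fix a good $X$, with blow-up times $\tau_\rho$. On the box $\prod_\rho[0,\tau_\rho)$, write $R(s)=R(\Phi_sX)$ and $\sigma_\rho=\tau_\rho-s_\rho$. The solution of (B.1) started at $\Phi_{s(0)}X$ is $\Phi_{s(t)}X$, where
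$$\dot s_\rho=w_\rho(t)/R(s).\tag{B.2}$$
It stays in the box, because $\dot R=\Omega_{r(t)}(x)R$ keeps $R$ finite at finite times.

Call $\rho$ a *winner* if $\sigma_\rho(t)\to0$, or equivalently if the $\rho$-block tends to infinity. A winner exists, since otherwise $R$ would be bounded and (B.2) would leave the box.

**Ties are null within a box.** The divergence of the field in (B.2), evaluated along a solution, is $-\frac d{dt}\log R(s(t))$. By Liouville's formula, the flow preserves the measure $\mathfrak m(ds)=R(s)\,ds$.

Lemma B.1 gives $R(s)\le C_X/\min_\rho\sigma_\rho$ on the box. If $\rho$ is a winner, then for every $\rho''\in\mathcal I$,
$$\sigma_{\rho''}(t)\ge\int_t^\infty\frac{w_{\rho''}}R\ge\frac{w_-}{w_+}\int_t^\infty\frac{w_\rho}R=\frac{w_-}{w_+}\sigma_\rho(t).$$
So a trajectory with two winners $\rho\ne\rho'$ satisfies $R\le C_X'/\max(\sigma_\rho,\sigma_{\rho'})$ at all times.

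Let $Z$ be the set of initial $s$ for which both are winners. Fix $\varepsilon>0$, and let $Z_t\subset Z$ be the subset on which $\sigma_\rho(t),\sigma_{\rho'}(t)\le\varepsilon$. Measuring the time-$t$ image of $Z_t$ gives
$$\mathfrak m(Z_t)\le C_X''\int_0^\varepsilon\!\!\int_0^\varepsilon\frac{d\sigma\,d\sigma'}{\max(\sigma,\sigma')}=2C_X''\varepsilon.$$
The sets $Z_t$ increase to $Z$. Letting $t\to\infty$ and then $\varepsilon\to0$ shows that $Z$ is null.

**Ties are null in $\mathcal M$.** Let $\mathcal Z\subset\mathcal C$ be the Borel set of good initial points with at least two winners. For each $X$, we have shown that $\Phi_sX\notin\mathcal Z$ for almost every small $s$ with positive coordinates.

Take a compact $K\subset\mathcal C$ and a relatively compact open neighborhood $O$ of $K$. For all small $s$, the map $\Phi_s$ is a diffeomorphism on $O$ whose image contains $K$. By Fubini's theorem, $O\cap\Phi_s^{-1}\mathcal Z$ is null for one such $s$. Hence $K\cap\mathcal Z$ is null. Equation (B.1) is invariant under scaling, so $\mathcal Z$ is a cone. Therefore $\mathcal Z\cap\mathcal M$ is null in $\mathcal M$.

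**Convergence.** With a single winner $\rho$, the other blocks remain bounded and $\sigma_\rho X(t)[\rho]$ tends to a unit triple $P$. Plancherel's formula gives $\sigma_\rho R\to\kappa_\rho$. So $x=X/R$ converges to the point of $\mathcal T_\rho$ with block $P/\kappa_\rho$. ∎

### B.3 Assembly

By Lemma A.1, $r(a\bar F(t))$ is a deterministic admissible path. Lemma B.2 therefore proves (i). If $a=0$, all weights equal $2$ and the clocks in (B.2) coincide. This proves (iv).

By (A.7), a neighborhood of each $\mathcal T_\rho$ is attracted to it, so $\pi_\rho>0$. For unitary $U_1,U_2,U_3$ over $\mathbb K_\rho$, transform the $\rho$-block by
$$(A_1,A_2,A_3)\mapsto(U_1A_1U_2^*,\,U_2A_2U_3^*,\,U_1A_3U_3^*).$$
This is an isometry of $\mathcal M$ that preserves $\Omega_r$ for all $r\in V_0$. It commutes with the flow, so it preserves the law of $x_\infty$. The action is transitive on $\mathcal T_\rho$, so the conditional law there is ${\rm Haar}_\rho$. Dominated convergence and Lemma A.1(d) give $\bar F(t)\to F_\infty$, proving (ii).

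The weights now converge to the numbers $w_\rho$ in (A.3), computed from $F_\infty$. By (A.5), $d(t)\le\exp(-(w_\rho/\kappa_\rho-o(1))t)$. Integrating the speed bound in (A.6) gives the same upper bound for $|\bar x(t)-x_\infty|$.

Conversely, the trivial block of $\bar x(t)$ equals its initial value divided by $R(t)$, and that initial value is almost surely nonzero. Since $\dot R/R\to w_\rho/\kappa_\rho$, this gives the matching lower bound and proves (iii). ∎

## C Proofs for Finite Width

### C.1 Proof of Theorem 4.2

Put $r_\infty=r(aF_\infty)$, which is admissible, and let $\delta>0$ be small.

**Step 1: Reaching the Aligned States.** By Theorem 4.1, we can choose $T$ with
$$|\bar F(T)-F_\infty|\le\delta/2,\qquad\mathbb P\big({\rm dist}(\bar x(T),\mathcal T)>\delta/2\big)\le\delta/2.$$
Let $\bar x_m$ follow the infinite-width vector field from $x_m(0)$. These trajectories are independent. Put ${\rm err}(t)=|\operatorname{avg}\phi(\bar x_m(t))-\bar F(t)|$. The coefficients are Lipschitz, so Grönwall's inequality gives
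$$\max_m|x_m(T)-\bar x_m(T)|\le C_T\sup_{t\le T}{\rm err}(t).$$

The function ${\rm err}$ is Lipschitz uniformly in $M$. Apply Hoeffding's inequality to it on a finite time grid, and also to the number of $\bar x_m(T)$ within $\delta/2$ of $\mathcal T$. With probability at least $1-C_\delta e^{-c_\delta M}$, we obtain $|F(T)-F_\infty|\le\delta$ and a set $I$ of at least $(1-\delta)M$ neurons within $\delta$ of $\mathcal T$ at time $T$.

**Step 2: Remaining There.** The constants in this step depend only on $G$ and $a$. Let $t_1\in(T,\infty]$ be the first time after $T$ at which a neuron in $I$ reaches distance $\eta$ from $\mathcal T$.

For $T\le t<t_1$ and $m\in I$, (A.4) gives $\Omega_{r_\infty}(x_m(t))\le\Omega_{r_\infty}(x_m(T))+C\delta^2$. The remaining neurons form a fraction at most $\delta$. Hence
$$\langle r_\infty,F(t)-F(T)\rangle\le C\delta.$$
The loss is nonincreasing, so (A.1) gives
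$$\begin{aligned}c|F(t)-F_\infty|^2&\le a^{-1}\big(\mathcal L(aF(T))-\mathcal L(aF_\infty)\big)+\langle r_\infty,F(t)-F_\infty\rangle\\&\le\tfrac12a\delta^2+C\delta.\end{aligned}$$
Therefore $|r(aF(t))-r_\infty|\le C\sqrt\delta$. By (A.7), the neurons in $I$ stay within $C\sqrt\delta$ of $\mathcal T$. For small $\delta$ this is less than $\eta/2$, so $t_1=\infty$.

Perfect accuracy is an open condition, so (i) and (ii) follow for small $\delta$. For large $M$, condition (A.9) holds with $r_*=r_\infty$, which proves (iii). Enlarging the constant in the probability bound covers the remaining widths. ∎

### C.2 Proof of Theorem 4.3

Assume $a\le1$. Constants now depend only on $G$. We always have $|r(aF)-r(0)|\le Ca$. So (A.9) holds with $r_*=r(0)$ for $a\le a_0$, which proves (i).

For the other parts, let $y_m\in\mathcal T_{\rho_m}$ be the limit of neuron $m$ under the $a=0$ flow. By Theorem 4.1, the $y_m$ are independent with law $\sum_\rho\pi_\rho(0){\rm Haar}_\rho$. For the flow with $a>0$, let $d_m={\rm dist}(x_m,\mathcal T)$, and let $p_m$ be the nearest point.

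**Step 1: Entrance.** Fix a small $\delta>0$. Choose $T$ so that, under the $a=0$ flow, every neuron is within $\delta/2$ of $y_m$. By continuous dependence, $|x_m(T)-y_m|\le\delta$ for all $m$ and all small $a$. Then (A.6) and (A.7) give, for all $t\ge T$,
$$d_m(t)\le\delta e^{-\lambda(t-T)}+Ca,\qquad|\dot x_m|\le C(d_m+a).$$
In particular, $p_m$ stays in the component of $\mathcal T$ that contains $y_m$. Put $T_1=T+\lambda^{-1}\log(1/a)$. For all small $a$,
$$d_m(t)\le Ca\quad(t\ge T_1),\qquad |x_m(T_1)-y_m|\le C\delta+Ca\log(1/a)\le C'\delta.\tag{C.1}$$

**Step 2: The Tangent Directions Span the Error.** Suppose $G$ has no subgroup of index two. Then $D_\rho\ge2$ for all $\rho\in\mathcal I$. Each $\mathcal T_\rho$ is a continuous image of $(\mathbb S^{D_\rho-1})^3$, and so is connected.

For $p\in\mathcal T$, let $J(p)$ be the orthogonal projection onto $T_p\mathcal T$ followed by $D\phi(p)$. Put $S(p)=J(p)J(p)^\top$, and let $W\subset V$ be the span of the ranges of all $J(p)$. Integrating along a path gives $\phi(p)-\phi(p')\in W$ for $p,p'\in\mathcal T_\rho$. Averaging over $p'$ gives
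$$\phi(p)-\Psi_\rho\in W.\tag{C.2}$$

The law of $y_m$ has full support in $\mathcal T$, so $\mathbb E S(y_m)\succeq3c_0I$ on $W$ for some $c_0>0$. Put $F_*=\operatorname{avg}\Psi_{\rho_m}\in V_0$. By Hoeffding's inequality, with probability at least $1-C_\delta e^{-c_\delta M}$ every $\rho\in\mathcal I$ occurs among the $\rho_m$, and
$$\operatorname{avg}S(y_m)\succeq2c_0I\ \text{ on }W,\qquad|\operatorname{avg}\phi(y_m)-F_*|\le\delta.\tag{C.3}$$
We work on this event, on which $F_*$ has perfect accuracy.

**Step 3: A Gradient Inequality.** Write $\|z\|^2=\operatorname{avg}|z_m|^2$. For $t\ge T_1$, define
$$r_*=r(aF_*),\quad\Delta=F-F_*,\quad d=\|x-p\|,\quad\mathcal E=a^{-1}\big(\mathcal L(aF)-\mathcal L(aF_*)\big).$$
The array $r_*$ is admissible, and
$$-\langle r_*,\Delta\rangle=\operatorname{avg}\big(\Omega_{r_*}(p_m)-\Omega_{r_*}(x_m)\big).$$
Thus (A.1) and (A.4) give
$$c(d^2+a|\Delta|^2)\le\mathcal E\le C(d^2+a|\Delta|^2).\tag{C.4}$$

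Suppose $\|x-y\|\le\delta_1$, where $\delta_1\ge\delta$ is a small constant depending only on $G$. Then $\|p-y\|\le2\delta_1$. Since $S$ and $\phi$ are Lipschitz, (C.3) gives
$$\bar S:=\operatorname{avg}S(p_m)\succeq c_0I\ \text{ on }W,\qquad d+|\Delta|\le C\delta_1.$$

By (C.2), the array $Z=\operatorname{avg}\phi(p_m)-F_*$ lies in $W$, and $|Z|\le|\Delta|+Cd$. Set
$$v_m=-J(p_m)^\top\bar S^{-1}Z\in T_{p_m}\mathcal T,\qquad z_m=p_m-x_m+v_m.$$
Then $\operatorname{avg}D\phi(p_m)v_m=-Z$, and $|v_m|\le C(d+|\Delta|)$ for every $m$. Let $\Pi_m$ be the orthogonal projection onto $T_{x_m}\mathcal M$. Taylor's formula gives
$$D\phi(x_m)\Pi_mz_m=\phi(p_m)-\phi(x_m)+D\phi(p_m)v_m+O(d_m^2+d_m|v_m|).$$
The average of the right side is $-\Delta+O(d(d+|\Delta|))$.

Now write $\dot x_m=b_{r_*}(x_m)+b_\zeta(x_m)$, where $\zeta=r(aF)-r_*$. Note that $\langle b_\zeta(x_m),z_m\rangle=\langle\zeta,D\phi(x_m)\Pi_mz_m\rangle$. Apply (A.5) and (A.6) to the first term and (A.1) to the second. For small $\delta_1$,
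$$\operatorname{avg}\langle\dot x_m,z_m\rangle\ge\lambda d^2+ca|\Delta|^2-C(d+|\Delta|)(d^2+ad|\Delta|)\ge c\mathcal E.$$
Also $\|z\|\le C(d+|\Delta|)\le C\sqrt{\mathcal E/a}$. The Cauchy–Schwarz inequality yields
$$\|\dot x\|\ge c\sqrt{a\mathcal E}.\tag{C.5}$$

**Step 4: Proof of (ii).** By (A.2), $\dot{\mathcal E}=-\|\dot x\|^2$. While $\|x-y\|\le\delta_1$, inequality (C.5) therefore gives
$$\mathcal E(t)\le\mathcal E(T_1)e^{-ca(t-T_1)},\qquad\int_t^{t'}\|\dot x\|\le C\sqrt{\mathcal E(t)/a}\quad(T_1\le t\le t').\tag{C.6}$$
By (C.1), (C.3) and (C.4), we have $\mathcal E(T_1)\le C(a^2+a\delta^2)$. Hence $\|x(t)-y\|\le C(\delta+\sqrt a)$ throughout this interval.

Choose $\delta$, depending only on $G$, so that this bound is below $\delta_1/2$ for all small $a$. Then $\|x-y\|$ never reaches $\delta_1$, and (C.6) holds for all later times. The neurons converge at rate $O(e^{-cat})$. By (C.4), the limit has $d=0$ and $F=F_*$.

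**Step 5: Proof of (iii).** Let $\chi$ be a nontrivial sign character. The set $\mathcal T_\chi$ consists of the four points in §3. Let $\epsilon_m$ be the sign $\epsilon$ of $y_m$ if $\rho_m=\chi$, and zero otherwise. Put $N=\sum_m\epsilon_m$, and let $M_\chi$ be the number of nonzero terms.

The $\epsilon_m$ are independent, symmetric, and nonzero with probability $\pi_\chi(0)>0$. Hence $\mathbb P(N=0)\le CM^{-1/2}$. Since $n>2$, we also have $\pi_\chi(0)<1$. So, with probability at least $1-CM^{-1/2}$, we have $N\ne0$ and $\rho_m\ne\chi$ for some $m$. Fix such an $m$.

By (F1), the flow converges to an equilibrium. Suppose that all its neurons lie in $\mathcal T$. By Step 1, each lies in the same component as its $a=0$ limit. Orthogonality of distinct irreps and (3.1) then give
$$\sum_jF(g,h,j)\chi(j)=\frac{2}{M\sqrt n}\big(N+M_\chi\chi(gh)\big).$$

Let $H(g,h)=(\theta_m^1(g)+\theta_m^2(h))^2$. Both input vectors are orthogonal to $\mathbf 1$ and to $\chi$, so
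$$\sum_{g,h}H(g,h)=2n,\qquad\sum_{g,h}H(g,h)\chi(gh)=0.$$
The direction $(0,0,\chi)$ is tangent at $x_m$, so the derivative of the energy in this direction vanishes. Expanding the softmax gives $r(aF)=r(0)-aF/n+O(a^2)$. Therefore
$$0=\sum_{g,h,j}r(aF)(g,h,j)\,H(g,h)\chi(j)=-\frac{4aN}{M\sqrt n}+O(a^2).$$
Thus $|N|\le CaM$. For $a<1/(CM)$, this contradicts $N\ne0$. ∎

## D Proofs for Selection and Stage II

**Proof of Proposition 4.4.** Generate a neuron by normalizing three independent $N(0,I/n)$ vectors. Except with probability $Ce^{-cn}$, all three normalizing factors lie in $[1/2,2]$.

Before normalization, the three $\rho_*$-coefficients have independent $N(0,1/(q-1))$ entries. Each has operator norm at most $3$, except with probability $e^{-(q-1)/2}$ (Davidson and Szarek, 2001, Theorem II.13). Along $Y'=Q(Y)$, the largest of the three operator norms satisfies $u(s)\le u(0)+\int_0^su^2$. After normalization $u(0)\le6$, so $\tau_{\rho_*}\ge1/6$.

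For any block, $(1/|Y|)'=-3\omega(Y/|Y|)$. The quantity $\omega(Y/|Y|)$ is nondecreasing, by the proof of Lemma B.1. Hence
$$\tau\le\frac{|Y(0)|^2}{3\,\omega(Y(0))}\qquad\text{whenever }\omega(Y(0))>0.$$

There are at least $(q-3)/2$ conjugate pairs of non-real linear characters. Before normalization, their blocks are independent triples of standard complex Gaussians. Each triple has all three entries within $1$ of $300$ with a fixed positive probability. Except with probability $Ce^{-cq}$, some triple does. After normalization, that block satisfies
$$\tau\le\frac{12\cdot301^2}{\frac38(2\cdot300^3-301^3)}<\frac16.$$
By Theorem 4.1(iv), $\rho_*$ is then not selected, so $\pi_{\rho_*}\le Ce^{-cq}$.

If no neuron selects $\rho_*$, every limiting $\xi_m$ is constant on the cosets of $\mathbb F_q$. The correct label then ties with $q-1$ others. A union bound over the neurons completes the proof. ∎

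**Proof of Corollary 4.5.** Put $L(a)=\mathcal L(aF)$, and let $\mathsf p_{g,h}$ be the probability of the correct label. Perfect accuracy gives $\mathsf p_{g,h}\ge1/n$, so $-\log\mathsf p_{g,h}\le n(1-\mathsf p_{g,h})$. Therefore
$$-L'(a)\ge\gamma\sum_{g,h}(1-\mathsf p_{g,h})\ge\frac{\gamma}{n}L(a).$$
The scale increases along Stage II, and $\frac d{dt}(1/L)=(L'/L)^2\ge\gamma^2/n^2$. Integrating proves the bound. ∎
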